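# A short proof of a corrected rank criterion for structural identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ran and Hu (2014) stated that a differentiable multiple-input multiple-output model whose equivalence classes are smooth manifolds is globally identifiable exactly when its partial derivative matrix has symbolic full rank. Read literally, this is false. We prove the two implications at which their argument aims. Full rank at every parameter gives global identifiability when the classes are connected manifolds, and rank deficiency throughout an open set rules it out. The equivalence follows under their tacit assumptions that the classes are connected and that the rank is full everywhere or nowhere. When the model is continuously differentiable, or has a null vector field continuous at one point, we obtain the harder implication by minimizing one function over a ball. No differential equation or inverse function theorem is needed. A second short argument, using the Stone–Weierstrass and Brouwer theorems, proves that implication under differentiability alone.

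*Keywords:* Identifiability; Parameter learning machine; Partial derivative matrix; Penalty method

## 1. Introduction

The parameters of a mathematical model often stand for physical quantities. Their estimates can be interpreted only if different parameter values produce different input–output behavior. This property is *structural identifiability*, and it is commonly tested through the rank of a matrix of derivatives.

Rothenberg [1] gave such a test for stochastic models, and Catchpole and Morgan [2] gave one for parameter redundancy in exponential families. Yang et al. [3] treated deterministic models with one output. The main theorem of Ran and Hu [4, Theorem 1] extends that test to *multiple-input multiple-output* (MIMO) models by means of the *partial derivative matrix* (PDM).

The difficult step is to pass from a deficient rank to two distinct parameters with the same behavior. The proofs known to us either integrate a vector field [1,2,4] or construct local coordinates [5,6]. Both routes produce a whole curve of equivalent parameters, and both rest on a substantial existence theorem. The criterion asks for only one equivalent pair, and a minimization is enough to show that such a pair exists.

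This paper makes three contributions.

1. We give a proof that uses only compactness, linear algebra and the vanishing of the gradient at an interior minimum. It applies if the model is $C^1$ in its parameters or has a null field continuous at one point. Each of the earlier proofs needs at least one of these conditions.
2. We give a second short proof that needs neither condition, and so covers the bare differentiability hypothesis of [4]. It uses two classical theorems and is less elementary than the first. We know of no earlier proof in this generality.
3. We show that the printed equivalence in [4] is false without two assumptions that are tacit there. Our Theorem 1 makes them explicit.

The device in the first proof is borrowed from optimization. It is the quadratic penalty used by McShane [7] to prove the Lagrange multiplier rule; see also [8]. In particular, Lemma 1 below is a form of the approximate multiplier rule [9] at an isolated feasible point, and combining that rule with a constant rank condition is familiar in optimization. Kreutz [10] uses a different, radial penalty as a numerical test of identifiability. Our contribution is to notice that McShane's device proves the rank criterion.

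Section 2 fixes the definitions and compares the methods. Section 3 proves the criterion and gives the counterexamples. Section 4 applies it to stochastic models, and Section 5 concludes.

## 2. Models and definitions

Consider the model

$$\mathbf y=\mathbf f(\mathbf x,\theta),\qquad \mathbf x\in\mathbb R^n,\quad \mathbf y\in\mathbb R^m,\quad \theta\in\Theta\subseteq\mathbb R^k. \tag{1}$$

Throughout, $\Theta$ has nonempty interior, so that all $k$ parameters are free to vary. The model is *differentiable* if every $\mathbf f(\mathbf x,\cdot)$ is differentiable on an open set containing $\Theta$. The derivative need not be continuous, and nothing is assumed about the dependence on $\mathbf x$.

Let $\mathcal G$ be the family of all scalar functions $\theta\mapsto f_i(\mathbf x,\theta)$, where $1\le i\le m$ and $\mathbf x\in\mathbb R^n$. Two points of $\Theta$ are *equivalent* if every $g\in\mathcal G$ takes the same value at both. The class of $\theta$ is written $[\theta]$.

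**Definition 1.** A point $\theta$ is *globally identifiable* if $[\theta]=\{\theta\}$, and *locally identifiable* if it is isolated in $[\theta]$. The model is *globally identifiable* if every point of $\Theta$ is.

The PDM is $\mathbf D(\mathbf x,\theta)=(\partial f_i/\partial\theta_j)_{m\times k}$. Its rows, taken over all inputs, span the space

$$W(\theta)=\operatorname{span}\{\nabla g(\theta):g\in\mathcal G\}\subseteq\mathbb R^k. \tag{2}$$

Thus

$$\mathbf D(\mathbf x,\theta)\mathbf v=0\ \text{ for all }\mathbf x\quad\Longleftrightarrow\quad \mathbf v\perp W(\theta). \tag{3}$$

**Definition 2.** The PDM has *full rank at* $\theta$ if $W(\theta)=\mathbb R^k$, and is *deficient at* $\theta$ otherwise. A *null field* on $U\subseteq\Theta$ assigns to each $\theta\in U$ a nonzero vector $\mathbf v(\theta)$ satisfying (3). No regularity of $\mathbf v$ is required, so a null field exists exactly when the PDM is deficient throughout $U$.

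**Definition 3.** The PDM has *symbolic full rank* if it has full rank at every $\theta\in\Theta$. It is *symbolically deficient* if it is deficient at every $\theta\in\Theta$. The rank condition is *structural* if one of these two cases holds.

**Remark.** These meanings of "symbolic" are those of [4, Theorems 4 and 6]. Theorem 1 of [4] treats the two cases as complementary, which amounts to assuming that the rank condition is structural. Its proof also joins any two equivalent points by a curve in their class [4, Eq. (14)], which assumes that the classes are connected. Examples 1 and 2 show that neither assumption can simply be dropped.

Table 1 compares the ways of proving that deficiency prevents identifiability.

**Table 1.** Methods for deriving nonidentifiability from a deficient rank.

| Method | Regularity beyond differentiability | Main tool |
|---|---|---|
| Characteristics [2,4] | Smooth null field | Existence of $k-1$ local first integrals |
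| Integral curve [1] | Continuous null field | Existence theorem for differential equations |
| Local coordinates [5, Lemma 2.3], [6, Lemma 5.2] | $C^1$ model | Constant rank or inverse function theorem |
| First proof below | $C^1$ model, or null field continuous at one point | Minimum over a closed ball |
| Second proof below | None | Stone–Weierstrass and Brouwer theorems |

## 3. Identifiability criterion for deterministic models

We begin with the lemma that replaces the existence theorems in the first three rows of Table 1.

**Lemma 1.** *Let the model be differentiable, and let $B\subseteq\Theta$ be a closed ball of positive radius with center $\theta_0$. Suppose that a fixed vector $\mathbf u$ satisfies $\mathbf u\notin W(\theta)$ for all $\theta\in B$. Then the boundary sphere $S$ of $B$ contains a point equivalent to $\theta_0$.*

**Proof.** Suppose not. Then the open sets $\{g\ne g(\theta_0)\}$, $g\in\mathcal G$, cover $S$. By compactness there are $g_1,\dots,g_q\in\mathcal G$ such that

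$$Q(\theta)=\sum_{j=1}^q\bigl(g_j(\theta)-g_j(\theta_0)\bigr)^2 \tag{4}$$

has a positive minimum on $S$. For large $N$, the function $NQ(\theta)-\mathbf u^{\mathrm T}(\theta-\theta_0)$ is therefore positive on $S$. It vanishes at $\theta_0$, so its minimum over $B$ is attained at an interior point $\theta^*$. Its gradient is zero there, which gives

$$\mathbf u=2N\sum_{j=1}^q\bigl(g_j(\theta^*)-g_j(\theta_0)\bigr)\nabla g_j(\theta^*)\in W(\theta^*). \tag{5}$$

This contradicts the hypothesis. □

**Theorem 1** (Rank criterion for MIMO models). *Let the model (1) be differentiable.*

1. *Suppose that every class is a connected smooth submanifold of $\mathbb R^k$, possibly a single point. Then every point at which the PDM has full rank is globally identifiable. In particular, symbolic full rank implies that the model is globally identifiable.*
2. *If the PDM is deficient throughout a nonempty open set $U\subseteq\Theta$, then $U$ contains two distinct equivalent points. In particular, a model with a null field on $\Theta$ is not globally identifiable. No assumption on the classes is needed here.*
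3. *Suppose that the classes are as in part 1 and that the rank condition is structural. Then the model is globally identifiable if and only if the PDM has symbolic full rank. Equivalently, it fails to be globally identifiable if and only if it has a null field on $\Theta$.*

**Proof.** (1) *Sufficiency.* This is essentially the argument of [4]. If $[\theta_0]\ne\{\theta_0\}$, the connected manifold $[\theta_0]$ has positive dimension. It therefore contains a smooth curve $\gamma$ with $\gamma(0)=\theta_0$ and $\gamma'(0)\ne0$. Every $g\in\mathcal G$ is constant along $\gamma$, so $\gamma'(0)\perp W(\theta_0)$ by the chain rule. Hence the PDM is deficient at $\theta_0$.

(2) *Necessity, first proof.* Here we assume one of the two continuity conditions below. By Lemma 1, it suffices to find $\theta_0\in U$ and a vector $\mathbf u$ that lies outside $W(\theta)$ for all $\theta$ near $\theta_0$.

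- *Some null field $\mathbf v$ on $U$ is continuous at a point $\theta_0$.* Take $\mathbf u=\mathbf v(\theta_0)$. Near $\theta_0$ we have $\mathbf u^{\mathrm T}\mathbf v(\theta)>0$, while $\mathbf v(\theta)\perp W(\theta)$. Hence $\mathbf u\notin W(\theta)$.
- *Every $g\in\mathcal G$ is $C^1$ on $U$.* As in [5, Section 2.2], choose $\theta_0\in U$ where $\dim W$ takes its largest value $r<k$. Take a basis $\nabla g_1(\theta_0),\dots,\nabla g_r(\theta_0)$ of $W(\theta_0)$ and any $\mathbf u\notin W(\theta_0)$. The $r+1$ vectors $\mathbf u,\nabla g_1(\theta),\dots,\nabla g_r(\theta)$ remain independent near $\theta_0$. Since $\dim W(\theta)\le r$, it follows that $\mathbf u\notin W(\theta)$.

*Necessity, second proof.* Now we assume differentiability only. This argument is independent of Lemma 1 and uses two classical results.

- *Stone–Weierstrass theorem* [11, Theorem 7.32]. An algebra of continuous real functions on a compact set that contains the constants and separates points is uniformly dense in the continuous real functions.
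- *Brouwer's theorem* [12]. A continuous map of a closed cube into itself has a fixed point.

Suppose that $\mathcal G$ separates the points of $U$. Take a closed cube $C\subset U$ of side $4\delta>0$ with edges parallel to the axes. Apply the Stone–Weierstrass theorem to each coordinate function. This gives a map $G:U\to\mathbb R^k$, whose components are polynomials in finitely many members of $\mathcal G$, such that

$$\|G(\theta)-\theta\|_\infty\le\delta\qquad(\theta\in C). \tag{6}$$

By the chain rule, the rows of the Jacobian $G'(\theta)$ lie in $W(\theta)$. So $G'(\theta)$ is singular for every $\theta\in U$.

Let $\eta$ lie in the concentric cube of side $2\delta$. By (6), the map $\theta\mapsto\eta+\theta-G(\theta)$ sends $C$ into itself. It has a fixed point, at which $G(\theta)=\eta$. Thus $G(C)$ contains the smaller cube, and

$$\operatorname{vol}G(C)\ge2^{-k}\operatorname{vol}C, \tag{7}$$

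where $\operatorname{vol}$ is Lebesgue measure.

We finish with the equidimensional case of Sard's theorem [13], proved by Goursat's bisection so that continuity of $G'$ is not needed. If a cube satisfies (7), then by subadditivity so does one of its $2^k$ closed subcubes of half the side. Hence there are nested cubes $C_j$ satisfying (7), with sides $h_j\to0$ and a common point $\theta^*$. Uniformly for $\theta\in C_j$,

$$G(\theta)=G(\theta^*)+G'(\theta^*)(\theta-\theta^*)+o(h_j). \tag{8}$$

The range of $G'(\theta^*)$ lies in a hyperplane. So $G(C_j)$ lies in a box with $k-1$ sides of length $O(h_j)$ and one side of length $o(h_j)$. Its volume is $o(h_j^k)$, contradicting (7) for $C_j$.

(3) *Equivalence.* If the PDM has symbolic full rank, there is no null field, and the model is globally identifiable by part 1. Otherwise the PDM is symbolically deficient. Then there is a null field on $\Theta$, and part 2, applied to the interior of $\Theta$, shows that the model is not globally identifiable. □

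Lemma 1 has a simple geometric meaning. The function $Q$ is the least-squares loss for noise-free data generated at $\theta_0$. If no point of the sphere fits these data exactly, the loss forms a basin around $\theta_0$. A slightly tilted basin still has an interior lowest point, where the gradient of the loss balances the tilt. That gradient belongs to $W(\theta)$, so it cannot balance a tilt in the direction $\mathbf u$.

The following examples explain the assumptions in part 3.

**Example 1** (The printed equivalence is false). For $x\in\mathbb R$ and $\Theta=\mathbb R^2$, let

$$\mathbf f_A(x,\theta)=x\begin{pmatrix}\theta_1\\ \theta_1\theta_2\end{pmatrix},\qquad \mathbf f_B(x,\theta)=x\begin{pmatrix}\theta_1^3\\ \theta_2\end{pmatrix}. \tag{9}$$

The classes of model $A$ are the line $\theta_1=0$ and the individual points off that line. The classes of model $B$ are all single points. So every class is a connected smooth manifold, and $B$ is globally identifiable while $A$ is not. The PDMs are

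$$\mathbf D_A=x\begin{pmatrix}1&0\\ \theta_2&\theta_1\end{pmatrix},\qquad \mathbf D_B=x\begin{pmatrix}3\theta_1^2&0\\0&1\end{pmatrix}. \tag{10}$$

In both models, $\dim W(\theta)$ is 2 when $\theta_1\ne0$ and 1 when $\theta_1=0$.

If "symbolic full rank" means full rank everywhere, then $B$ contradicts [4, Theorem 1]. If it means full rank generically, or somewhere, then $A$ does. Since the two rank functions coincide, no condition on the rank alone characterizes global identifiability under the printed hypotheses.

**Example 2** (Connectedness is needed). Let $\mathbf f(x,\theta)=x(\cos\theta,\sin\theta)^{\mathrm T}$ with $\Theta=\mathbb R$. The PDM has full rank everywhere, and each class $\theta+2\pi\mathbb Z$ is a smooth manifold of dimension zero. No point is globally identifiable.

## 4. Identifiability criterion for stochastic models

For a family of densities $p(\mathbf z,\theta)$, two parameters are equivalent if they give the same distribution. Section 3 used only that $\mathcal G$ is a family of differentiable functions whose common level sets are the classes. We may therefore make other choices of $\mathcal G$.

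Following [4], call $\mathbf s=(s_1,\dots,s_q)$ an *exhaustive summary* if $\mathbf s(\theta)=\mathbf s(\theta')$ holds exactly when $\theta$ and $\theta'$ are equivalent.

**Corollary 1.** *If a model has a differentiable exhaustive summary $\mathbf s$, then each part of Theorem 1 holds, under its stated hypotheses, with $\partial\mathbf s/\partial\theta$ in place of the PDM.*

**Proof.** Take $\mathcal G=\{s_1,\dots,s_q\}$. □

Lemma 1 also gives the necessity half of Rothenberg's criterion [1], in the following form, without a differential equation.

**Corollary 2.** *Let $\Theta$ be open, and let $p(\cdot,\theta)$ be positive densities on a fixed open set $Z\subseteq\mathbb R^d$, with $p$ and $\nabla_\theta p$ continuous in $(\mathbf z,\theta)$. Suppose that the Fisher information matrix $\mathbf I(\theta)$ is finite and has constant rank $r<k$ near $\theta_0$. Then every sufficiently small sphere about $\theta_0$ contains a point equivalent to $\theta_0$. In particular, $\theta_0$ is not locally identifiable.*

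**Proof.** Take $\mathcal G=\{p(\mathbf z,\cdot):\mathbf z\in Z\}$. The integral

$$\mathbf v^{\mathrm T}\mathbf I(\theta)\mathbf v=\int_Z\frac{\bigl(\mathbf v^{\mathrm T}\nabla_\theta p(\mathbf z,\theta)\bigr)^2}{p(\mathbf z,\theta)}\,d\mathbf z \tag{11}$$

has a continuous nonnegative integrand, so it vanishes exactly when $\mathbf v\perp W(\theta)$. Hence $\dim W(\theta)=r$ near $\theta_0$. The $C^1$ case of the first proof of necessity gives a vector $\mathbf u$ outside $W(\theta)$ for all $\theta$ near $\theta_0$. Now apply Lemma 1 to each sufficiently small ball about $\theta_0$. □

**Example 3.** Let $\mathbf z$ be a planar Gaussian vector with identity covariance and mean $\mathbf s(\theta)=(\cos\theta,\sin\theta)^{\mathrm T}$, where $\theta\in\mathbb R$. The Kullback–Leibler divergence is $\frac12\|\mathbf s-\mathbf s_0\|^2$. Its Hessian in $\mathbf s$ is positive definite, so the exhaustive summary $\mathbf s$ is regular in the sense of [4]. The Jacobian of $\mathbf s$ has full rank everywhere, yet $\theta$ and $\theta+2\pi$ are equivalent. Thus [4, Theorem 4] also needs a further hypothesis. By Corollary 1, it is enough that the classes be connected smooth manifolds.

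## 5. Conclusion

The equivalence in [4, Theorem 1] fails as printed. It holds for all differentiable models whose classes are connected smooth manifolds and whose rank condition is structural. Under the continuity conditions that earlier proofs require, its harder half follows from one tilted least-squares minimization. Without them, it follows from polynomial approximation and Brouwer's theorem. Unlike the earlier methods, these arguments supply neither a curve of equivalent parameters nor a reparameterization, and the criterion asserts neither.

We leave two questions for further work.

1. Can part 2 of Theorem 1 be proved for merely differentiable models without Brouwer's theorem or a comparable topological result?
2. For which useful families of models can connectedness of the classes be checked without computing the classes?

## References

[1] T.J. Rothenberg, Identification in parametric models, Econometrica 39 (1971) 577–591.

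[2] E.A. Catchpole, B.J.T. Morgan, Detecting parameter redundancy, Biometrika 84 (1997) 187–196.

[3] S.H. Yang, B.-G. Hu, P.H. Cournède, Structural identifiability of generalized-constraint neural network models for nonlinear regression, Neurocomputing 72 (2008) 392–400.

[4] Z.-Y. Ran, B.-G. Hu, Determining structural identifiability of parameter learning machines, Neurocomputing 127 (2014) 88–97.

[5] E.D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, J. Nonlinear Sci. 12 (2002) 553–583.

[6] E.D. Sontag, When can one identify $r$ parameters with $r+1$ experiments in which the first $r$ are predetermined?, arXiv:2612.47474, 2026.

[7] E.J. McShane, The Lagrange multiplier rule, Amer. Math. Monthly 80 (1973) 922–925.

[8] J. Brinkhuis, V. Protasov, A new proof of the Lagrange multiplier rule, Oper. Res. Lett. 44 (2016) 400–402.

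[9] R. Andreani, G. Haeser, J.M. Martínez, On sequential optimality conditions for smooth constrained optimization, Optimization 60 (2011) 627–641.

[10] C. Kreutz, An easy and efficient approach for testing identifiability of parameters, arXiv:1708.03532, 2017.

[11] W. Rudin, Principles of Mathematical Analysis, third ed., McGraw-Hill, New York, 1976.

[12] L.E.J. Brouwer, Über Abbildung von Mannigfaltigkeiten, Math. Ann. 71 (1911) 97–115.

[13] A. Sard, The measure of the critical values of differentiable maps, Bull. Amer. Math. Soc. 48 (1942) 883–890.
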